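# Singular Priors in Meta Dynamic Pricing: When Transfer Changes the Regret Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $N$ related products in sequence, for $T$ periods each, and their linear demand parameters are drawn from a common unknown prior. Existing guarantees give total Bayes regret of order $N\sqrt T$, the same order as pricing every product alone. We ask which shared structure changes this order. We show that one linear relation among the demand coefficients can suffice, a case excluded by the usual assumption of a positive-definite prior covariance. For truncated Gaussian and other regular priors, the optimal regret is $\Theta(\sqrt{NT}+N\rho_T)$, with no logarithmic gap. If the relations are informative at the optimal prices of every product, then $\rho_T\asymp\log T$. If they are uninformative for some product in the interior of the support, then $\rho_T$ has order $T^{1/2}$, $T^{1/4}$, $\log^2T$ or $\log T$, according as $0$, $1$, $2$ or more canonical correlations between baseline demand and price sensitivity equal one. Thompson sampling with the true prior attains $N\rho_T$, and we give an algorithm that attains the full rate without knowing the prior or the relations. For approximate relations we obtain matching bounds, which return to $N\sqrt T$ when the error in the relations reaches $T^{-1/4}$.

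## 1. Introduction

A retailer that has run many pricing experiments should need less experimentation for its next product. Bastani, Simchi-Levi and Zhu (2022) formalized this idea as *meta dynamic pricing*. Each product's demand parameters are drawn from an unknown Gaussian prior, and the seller competes with a *meta oracle* that runs Thompson sampling with the true prior. They bound the gap to this oracle by a quantity that is sublinear in the number of products. The oracle itself, however, has regret of order $\sqrt T$ on every product, as does a seller who ignores past products. Can transfer across products ever improve this order?

Those authors motivate their model partly by correlations between a product's demand level and its price sensitivity. Their analysis then bounds the smallest eigenvalue of the prior covariance away from zero, which rules out the strongest such correlations. We study what happens when this assumption is dropped.

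The order changes, for a reason specific to pricing. Demand observed at a product's optimal prices reveals its $2d$ parameters in every direction but one. This *blind direction* is responsible for the $\sqrt T$ regret. A linear relation shared by all products can supply the missing coordinate, even if the products differ freely in the other $2d-1$ directions. The blind direction varies with the product, though, and for some products it is parallel to the relation. Products near these must still experiment, and their frequency determines the regret.

Learning the relations raises two difficulties. First, the whole prior can be moved along the blind directions without changing demand at optimal prices, so some experimentation across products is unavoidable. Second, errors in an estimated relation are amplified on the nearly blind products. We find that these same products measure the relation most precisely. Our algorithm weights past products accordingly, and this cancels the amplification.

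### 1.1. Related Literature

Work following Bastani et al. (2022) has studied misspecified and learned priors in general bandits (Kveton et al. 2021, Basu et al. 2021, Simchowitz et al. 2021). Peleg et al. (2022) obtain meta regret $\tilde O(\sqrt{NT})$ with unknown mean and covariance, again with the smallest eigenvalue bounded below. Prior-dependent bounds in this literature become small when the *largest* eigenvalue is small, that is, when tasks are nearly identical. Low-rank structure has been used to reduce dimension factors in bandits (Yang et al. 2021) and in pricing (Mueller et al. 2019). In our setting the optimal prices of different products differ by order one, and it is the exponent of $T$ that improves.

For a single product, the $\sqrt T$ rate is caused by uninformative prices (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Regret is logarithmic if the seller knows a point of the demand curve away from the optimum (Keskin and Zeevi 2014) or knows the price coefficient (Wang et al. 2025). In the feature-based model of Ban and Keskin (2021), Chai et al. (2024) study the degeneracy of the information matrix at optimal prices and explore by small random price perturbations. We use both ideas.

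The closest results concern pricing with offline data. Bu et al. (2022) prove an inverse-square law without features: abundant data at a price at distance $\delta$ from the optimum give regret $\sqrt T\wedge\delta^{-2}$, up to logarithms. For $d=1$ and a *known* exact relation, averaging their bound over a prior already gives $\tilde O(T^{1/4})$ for their optimistic algorithm. Zhang et al. (2025) extend the law to biased data with a scalar price coefficient, and ask for an analogue of $\delta$ when that coefficient is a vector. We give one for side information in the form of linear relations. Beyond these papers, we analyze Thompson sampling, remove all logarithmic gaps, prove Bayes lower bounds against arbitrary policies, and learn the side information online.

Several of our tools are borrowed. Bounding a posterior variance by the error of the best linear estimator appears in Hamidi and Bayati (2023). Leave-one-out leverage arguments are standard in regression (e.g., Forster and Warmuth 2002). Our $\sqrt{NT}$ lower bound applies the uninformative-price argument to an entire prior. The appearance of $\log^2T$ on averaging over instances has a precedent in Lai (1987).

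### 1.2. Main Contributions

1. *Model:* We allow the prior to lie on or near an unknown affine subspace. We define a quantity $\rho_T$ that measures the difficulty of one product, and evaluate it in terms of canonical correlations (Proposition 1).
2. *Meta oracle:* Thompson sampling with the true prior has regret $O(N\rho_T)$ (Theorem 1). In a featureless instance of the original model with a rank-one Gaussian prior, its regret is $\Theta(NT^{1/4})$ (Proposition 2).
3. *Algorithm:* Our policy `Meta-LR` learns the linear relations and has regret $O(\sqrt{NT}+N\rho_T)$ (Theorem 2).
4. *Lower bounds:* Both terms are necessary (Theorem 3). Consequently, the optimal meta regret is $\Theta(\sqrt{NT})$ until $N$ reaches order $T/\rho_T^2$. In that range, the cost of not knowing the prior is the dominant part of the regret.

## 2. Problem Formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|u\|_A^2=u^\top Au$, and $A^+$ for the pseudoinverse. The line spanned by $u$ is $\mathbb Ru$. Minima and maxima are $\wedge$ and $\vee$, and $a/0=\infty$ for $a>0$.

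Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They depend on the fixed primitives $d,\sigma,\mathcal P,\mathcal K,p_{\min},p_{\max},\underline\lambda$ defined below, and never on $N$, $T$ or $\tau$. In the propositions and lower bounds they may also depend on the base prior.

### 2.1. Model

Products $i=1,\dots,N$ are sold one after another. In period $t\le T$ of epoch $i$, the seller sees features $x_{i,t}\in\mathbb R^d$, drawn independently from a known distribution $\mathcal P$ with compact support $\mathcal X$. She sets a price $p_{i,t}\in[p_{\min},p_{\max}]$, where $p_{\min}>0$, and observes
$$D_{i,t}=\langle\alpha_i,x_{i,t}\rangle+p_{i,t}\langle\beta_i,x_{i,t}\rangle+\varepsilon_{i,t}.$$
The noise terms are independent $\mathcal N(0,\sigma^2)$. The vectors $\theta_i=(\alpha_i;\beta_i)\in\mathbb R^{2d}$ are independent draws from a prior $\nu$ with covariance $\Sigma_*$. Policies are non-anticipating and may randomize. The Bayes regret $\mathrm{BR}_\nu(\pi)$ is the expected revenue that policy $\pi$ loses over all $NT$ periods, relative to a seller who knows every $\theta_i$.

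**The Blind Direction:** Define
$$m(x,p)=(x;px),\qquad p_\theta(x)=-\frac{\langle\alpha,x\rangle}{2\langle\beta,x\rangle},\qquad J=\mathrm{diag}(I_d,2I_d).$$
Marginal revenue at price $p$ equals
$$\langle m(x,p),J\theta\rangle=2\langle\beta,x\rangle\,(p-p_\theta(x)).\tag{1}$$
Hence the information matrix at optimal prices,
$$\Lambda(\theta)=\mathbb E_x\big[m(x,p_\theta(x))\,m(x,p_\theta(x))^\top\big],$$
has $J\theta$ in its kernel. We call $J\theta$ the blind direction.

### 2.2. Assumptions

Call $\theta$ *regular* if $\langle\beta,x\rangle<0$ and $p_\theta(x)\in(p_{\min},p_{\max})$ for all $x\in\mathcal X$, and $\Lambda(\theta)$ has rank $2d-1$. The regular vectors form an open set.

**Assumption 1 (Regularity).** *The support of $\nu$ lies in the interior of a known compact set $\mathcal K$ of regular vectors.*

Decreasing demand and interior optimal prices are standard requirements. The rank condition is automatic when $d=1$. When $d\ge2$, it holds if $\alpha$ and $\beta$ are not parallel and no nonzero quadratic form vanishes on $\mathcal X$ (Lemma 8). An intercept together with features that have a joint density is an example. Under Assumption 1, the expected revenue lost by charging $p$ is
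$$|\langle\beta,x\rangle|\,(p-p_\theta(x))^2\asymp\langle m(x,p),J\theta\rangle^2.\tag{2}$$

**Assumption 2 (Shared Relations).** *There are a matrix $W\in\mathbb R^{k\times2d}$ with orthonormal rows, a vector $b\in\mathbb R^k$ and a number $\tau\ge0$ such that $\|W\theta-b\|\le\tau$ for $\nu$-almost every $\theta$. At least $2d-k$ eigenvalues of $\Sigma_*$ are at least $\underline\lambda>0$.*

The seller knows $k$, $\tau$ and $\underline\lambda$, but not $W$, $b$ or $\nu$. The case $k=0$ is the positive-definiteness assumption of Bastani et al. (2022). Write $L=\{\theta:W\theta=b\}$ and $L_0=\ker W$.

### 2.3. Thompson Sampling with a Known Prior

Thompson sampling (TS) draws a parameter from the current product's posterior under $\nu$ in each period, and charges the price that is optimal for the draw. Its regret depends on
$$\delta(\theta)=\|WJ\theta\|=\mathrm{dist}(J\theta,L_0),$$
which measures how quickly a move in the blind direction violates the relations. Set $h_t=t^{1/4}(\tau^2+1/t)^{1/2}$ and
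$$\phi_t(\theta)=\frac1{\sqrt t}\wedge\frac{\tau^2+1/t}{\delta(\theta)^2}=\frac1{\sqrt t}\Big(1\wedge\frac{h_t}{\delta(\theta)}\Big)^2,\qquad \rho_T=\sum_{t=1}^T\mathbb E_\nu\,\phi_t(\theta).\tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, $\mathrm{BR}_\nu(\mathrm{TS})\le CN\rho_T$.*

The proof is in Appendix A. To evaluate $\rho_T$, consider the set of *blind products* $Z=\{\theta\in L:\delta(\theta)=0\}$. It is affine, and possibly empty.

**Thickened Priors:** Let $\nu_0$ be a compactly supported distribution with a bounded density on $L$. Call a point of $L$ *inner* if the density is bounded below near it. Let $\nu_\tau$ be the law of $\vartheta+\tau W^\top g$, where $\vartheta\sim\nu_0$ and $g$ is an independent standard normal vector conditioned on $\|g\|\le1$. We take $\tau\le\tau_0$ for a fixed $\tau_0\le1$ such that $\nu_{\tau_0}$ satisfies Assumption 1. The main examples are truncated Gaussians whose $k$ smallest variances have order $\tau^2$.

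Write $\Sigma$ for the covariance of $\nu_0$, with diagonal blocks $\Sigma_{\alpha\alpha}$ and $\Sigma_{\beta\beta}$. If $Z$ contains an inner point, define the *index* of $\nu_0$ as
$$\kappa=\operatorname{rank}\Sigma_{\alpha\alpha}+\operatorname{rank}\Sigma_{\beta\beta}-\operatorname{rank}\Sigma.\tag{4}$$
This is the number of canonical correlations between $\alpha$ and $\beta$ that equal one. Set $\kappa=\infty$ if $Z$ misses the support, an inner point exists, and $L$ is not contained in a line through the origin.

For truncated Gaussians this leaves two exceptional cases without an index: $Z$ only touches the boundary of the support, or all products have the same optimal prices. Our upper bounds in terms of $\rho_T$ cover these cases too.

**Proposition 1.** *Let $\nu=\nu_\tau$, where $\nu_0$ has index $\kappa$, and let $T\ge2$. If $\tau>T^{-1/4}$, then $\rho_T\asymp\sqrt T$. Otherwise, $\rho_T$ has the following order, where the terms involving $\tau$ vanish at $\tau=0$.*

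| Index | Order of $\rho_T$ |
|---|---|
| $\kappa=0$ | $\sqrt T$ |
| $\kappa=1$ | $T^{1/4}+\tau T^{3/4}$ |
| $\kappa=2$ | $\log^2T+\tau^2T\log\big(2/(\tau T^{1/4})\big)$ |
| $3\le\kappa\le\infty$ | $\log T+\tau^2T$ |

**Example 1.** Take a regular $\theta_*$ with nonzero coordinates, and put $\bar p_j=-\alpha_{*,j}/(2\beta_{*,j})$. Let products vary around $\theta_*$, subject only to $\alpha_j+\bar p_j\beta_j$ being constant for each $j\le k$, where $k\le d$. Then $\theta_*\in Z$ and $\kappa=k$, so every row of the table occurs. If all products share one nonzero coefficient and the others vary freely, then $Z$ is empty and $\kappa=\infty$. If the only relations say that certain coefficients are zero, then $Z=L$ and $\kappa=0$. Thus low rank alone does not determine the rate.

Truncation is unnecessary in the simplest case.

**Proposition 2.** *Let $d=1$ and $x\equiv1$. Let $\beta$ be a nondegenerate Gaussian and $\alpha=\bar D-\bar p\beta$, where $\bar D>0$ and $\bar p\in(p_{\min},p_{\max})$. Then $\mathrm{BR}_\nu(\mathrm{TS})\asymp\inf_\pi\mathrm{BR}_\nu(\pi)\asymp NT^{1/4}$.*

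### 2.4. Meta Oracle and Meta Regret

Following Bastani et al. (2022), we take TS with the true prior as the meta oracle. The meta regret of a policy is
$$\mathcal R_\nu(\pi)=\mathrm{BR}_\nu(\pi)-\mathrm{BR}_\nu(\mathrm{TS}).$$
Their oracle begins each epoch with forced price exploration. Theorem 1 also holds for that version (see Appendix A), so the distinction does not affect our rates.

## 3. `Meta-LR` Algorithm

### 3.1. Overview

`Meta-LR` has three stages. It first prices a few products without transfer and fits rough relations by principal components. It then prices about $\sqrt N$ more products in the same way and corrects the relations by weighted regression. On the remaining products, it uses the relations to fill in the blind coordinate whenever a product-specific test shows that they are accurate enough. Otherwise it perturbs prices.

### 3.2. Algorithm

**Additional Notation:** Let $z(\theta)=(\theta;1)$. Let $\Pi$ denote a measurable nearest-point map onto $\mathcal K$. Fix $\gamma_0\in(0,1]$ such that the prices $p_\theta(x)\pm\gamma_0$ are feasible for all $\theta\in\mathcal K$ and $x\in\mathcal X$.

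Each epoch is divided into phases of lengths $n=1,2,4,\dots$, with the last phase cut off at $T$. A phase starts with a *reference* $\bar\theta\in\mathcal K$, which is a fixed point of $\mathcal K$ in the first phase. It charges $p_t=p_{\bar\theta}(x_t)\pm\gamma$ with independent fair signs. A *greedy* phase has $\gamma=0$, and a *perturbed* phase has $\gamma=\gamma_0n^{-1/4}$.

Write $m_t=m(x_t,p_t)$ and $\Lambda_\gamma=\mathbb E[m_tm_t^\top\mid\bar\theta]$. At the end of a complete phase we compute, from that phase alone,
$$\hat\theta=\bar\theta+\Lambda_\gamma^+\,\frac1n\sum_tm_t\big(D_t-\langle m_t,\bar\theta\rangle\big).\tag{5}$$
After a perturbed phase, the next reference is $\Pi(\hat\theta)$. In an *exploration epoch* $j$, every phase is perturbed, and we record the pair $(\bar\theta_j,\hat\theta_j)$ from the last complete phase.

**Algorithm Description:** Let $N_0,T_0$ be the constants of Lemma 1 below. If $k=0$, $\tau>T^{-1/4}$ or $T<T_0$, every epoch is an exploration epoch. Otherwise we proceed as follows until the products run out.

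1. **Rough relations.** Run exploration epochs in batches of $N_0$. Stop at the first batch whose vectors $\bar\theta_j$ have a sample covariance with at least $2d-k$ eigenvalues of size $\underline\lambda/2$ or more. Let $\hat\mu$ be that batch's mean. Let the rows of $W_0$ be orthonormal eigenvectors for its $k$ smallest eigenvalues. Set
$$F_0(\theta)=W_0(\theta-\hat\mu),\qquad\delta_0(\theta)=\|W_0J\theta\|.$$

2. **Weighted correction.** Run $M=\lceil\sqrt N\rceil$ further exploration epochs, indexed by $j=1,\dots,M$. With $\bar z_j=z(\bar\theta_j)$ and $\omega_j=(h_T\vee\delta_0(\bar\theta_j))^{-2}$, compute
$$\lambda=1+h_T^2\sum_j\omega_j,\qquad G=\lambda I+\sum_j\omega_j\bar z_j\bar z_j^\top,\qquad\hat B=\sum_j\omega_jF_0(\hat\theta_j)\,\bar z_j^\top G^{-1}.\tag{6}$$
The corrected relations are $F_0(\theta)\approx\hat Bz(\theta)$.

3. **Transfer.** In each remaining epoch, use the threshold
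$$H_n(\theta)=h_n+(n/T)^{1/4}\sqrt\lambda\,\|z(\theta)\|_{G^{-1}}.\tag{7}$$
A phase of length $n$ is perturbed if $\delta_0(\bar\theta)\le H_n(\bar\theta)$. Otherwise it is greedy, and the next reference is $\Pi(\hat\theta+\hat sJ\bar\theta)$, where
$$\hat s=\arg\min_{s\in\mathbb R}\big\|F_0(\hat\theta+sJ\bar\theta)-\hat Bz(\bar\theta)\big\|.\tag{8}$$

**Theorem 2.** *Under Assumptions 1 and 2, for all $N$ and $T$,*
$$\mathrm{BR}_\nu(\texttt{Meta-LR})\le C\big(\sqrt{NT}+N\rho_T\big).$$

The prior need not be Gaussian or have a density, and the algorithm does not know $\kappa$ or $\rho_T$. For one exact relation with $\kappa=1$, the regret per product is $O(T^{1/4})$ as soon as $N\ge\sqrt T$.

### 3.3. Proof Strategy

A heuristic calculation explains the weights. An unweighted fit to $\sqrt N$ exploration epochs has error of order $(NT)^{-1/4}$. Treating this error as extra thickness would cost $N^{3/4}\sqrt T$ when $\kappa=1$, by Proposition 1. However, an exploration epoch has error $T^{-1/4}$ only in its blind direction. It therefore measures the relations with error about $T^{-1/4}(h_T+\delta)$, while a new product divides any error in the relations by $h_T\vee\delta$. The weights $\omega_j$ match these two scales. The second term of (7) plays the role of prior widening in Bastani et al. (2022), but varies with the product.

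The proof consists of three lemmas, proved in Appendices B and C. They concern the nontrivial case $k\ge1$, $\tau\le T^{-1/4}$. Conditioning on a stage includes conditioning on the true parameters of its products.

**Lemma 1.** *There are constants $N_0,T_0$ such that, for $T\ge T_0$, Stage 1 uses at most two batches in expectation. It determines a matrix $B$ and a variable $\zeta\ge1$, with $\mathbb Ee^{a\zeta}\le C(a)$ for every $a>0$, such that for $\nu$-almost every $\theta$,*
$$\|B\|\le\zeta T^{-1/4},\qquad\|F_0(\theta)-Bz(\theta)\|\le\tau,\qquad\delta_0(\theta)\ge\delta(\theta)-\zeta T^{-1/4}.$$

Stage 2 estimates this $B$. Define
$$\xi=T^{1/4}\lambda^{-1/2}\|(\hat B-B)G^{1/2}\|,\qquad q_n(\theta)=1\wedge\frac{H_n(\theta)}{\delta_0(\theta)}\quad(1\le n\le T).$$

**Lemma 2.** *Let $\theta\sim\nu$ be a fresh draw. Conditional on Stage 1,*
$$\mathbb E(1+\xi)^4\le C\zeta^4,\qquad\mathbb E\big[(1+\xi)^4q_T(\theta)^2\big]\le C\zeta^6\Big(\frac1M+\frac{\rho_T}{\sqrt T}\Big).$$

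**Lemma 3.** *Conditional on Stages 1 and 2 and on its parameter $\theta$, a Stage 3 product has expected regret at most*
$$Ce^{C\zeta}(1+\xi)^4\Big(\sum_{t=1}^T\phi_t(\theta)+\sqrt T\,q_T(\theta)^2\Big).$$

Together, these bound the regret of a Stage 3 product by $C(\rho_T+\sqrt T/M)$. The exploration epochs cost $CM\sqrt T$ in total, and $M=\lceil\sqrt N\rceil$ balances the two costs.

## 4. Lower Bounds

**Theorem 3.**

*(a) Let $\nu=\nu_\tau$, where $\nu_0$ has an index. Every policy, even one that knows $\nu$, satisfies $\mathrm{BR}_\nu(\pi)\ge cN\rho_T$.*

*(b) Let $\nu$ satisfy Assumption 1. Let $\nu'$ be its image under $I+sJ$, where $s=s_0(NT)^{-1/4}$ and $s_0>0$ is a small constant. Every policy satisfies*
$$\mathrm{BR}_\nu(\pi)\vee\mathrm{BR}_{\nu'}(\pi)\ge c\sqrt{NT}.$$
*In (b), the constants depend on $\nu$ only through a lower bound on the distance from its support to the boundary of $\mathcal K$.*

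The prior $\nu'$ has the same structure as $\nu$. The map $I+sJ$ commutes with $J$ and has singular values in $[1,2]$. Hence $\nu'$ satisfies Assumption 2 with subspace $(I+sJ)L$ and parameters $(k,2\tau,\underline\lambda)$. The map changes $\delta$ by a factor of at most two, so $\rho_T$ keeps its order. Theorems 1–3 now give our main conclusion.

**Corollary 1.** *For $\nu$ as in Theorem 3(a) and $\nu'$ as in Theorem 3(b),*
$$\inf_\pi\ \mathrm{BR}_\nu(\pi)\vee\mathrm{BR}_{\nu'}(\pi)\asymp\sqrt{NT}+N\rho_T.$$
*If $N\le c_0T/\rho_T^2$ for a small constant $c_0$, then also*
$$\inf_\pi\ \mathcal R_\nu(\pi)\vee\mathcal R_{\nu'}(\pi)\asymp\sqrt{NT}.$$
*Both orders are attained by `Meta-LR` with inputs $(k,2\tau,\underline\lambda)$.*

### 4.1. Proof Strategy

By (2), regret has the same order as the information collected in the blind direction. A policy with small regret therefore cannot detect a shift in that direction, although the shift changes the optimal prices. Part (b) shifts all products at once. Part (a) shifts one product by about $\sqrt{\phi_t(\theta)}$, along a nearly blind direction that stays inside the support. Using a different shift for each period yields the exact logarithmic factors. Details are in Appendix D.

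### 4.2. Additional Remarks

**Pricing Without Transfer:** Theorem 3(b) with $N=1$ shows that any fixed single-product rule, applied to each product separately, has regret $\Omega(N\sqrt T)$ under one of two priors with the same structure. This includes `Meta-DP++` of Bastani et al. (2022) during its exploration epochs, whose number is at least of order $T^2$.

**Scope:** Apart from Proposition 2, our upper bounds require Assumption 1. Untruncated Gaussians give positive probability to increasing demand and to binding price limits, and we do not claim the same upper bounds for them in general. We treat $d$ as fixed and use one feature distribution for all products.

## 5. Discussion & Conclusions

Transfer across pricing experiments can change the order of regret, and very little shared structure is needed. What matters is whether that structure determines the one direction that optimal prices do not reveal. The relevant threshold is a variance of order $T^{-1/2}$ in the shared relations. Above it, transfer leaves the order $N\sqrt T$ unchanged. Below it, regret per product can fall as low as $\log T$, while learning the relations costs $\sqrt{NT}$ in total.

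Two extensions remain open. One is adaptation to unknown $k$ and $\tau$. The other is the case of several blind directions, which arises with purely categorical features and with jointly priced substitutes.

## Appendix

We first record some consequences of Assumption 1. By compactness, $\|\alpha\|$, $\|\beta\|$ and $\mathrm{dist}(J\theta,\mathbb R\theta)$ are bounded below on $\mathcal K$, and
$$u^\top\Lambda(\theta)u\ge c\,\mathrm{dist}(u,\mathbb RJ\theta)^2\quad\text{for all }u.\tag{9}$$
For $\theta,\theta'\in\mathcal K$, identity (1) gives
$$2\langle\beta',x\rangle\,(p_\theta(x)-p_{\theta'}(x))=\langle m(x,p_\theta(x)),J(\theta'-\theta)\rangle.$$
Together with (9) and $\|Ju\|\ge\|u\|$, this yields
$$c\,\mathrm{dist}(\theta',\mathbb R\theta)^2\le\mathbb E_x(p_\theta(x)-p_{\theta'}(x))^2\le C\|\theta'-\theta\|^2.\tag{10}$$
Finally, $h_t\ge t^{-1/4}\vee\tau$ and $\phi_1\ge c$. The sequence $\phi_t$ is nonincreasing, and $t\phi_t$ is nondecreasing.

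### A. Meta Oracle Regret Analysis

**Proof of Theorem 1.** Consider one product. Let $\mathbb E_t$ denote expectation given the history before period $t$. Let $\mu_t,\Gamma_t$ be the posterior mean and covariance, and let $v_t=\operatorname{tr}\Gamma_t\le C$. The posterior draw and $\theta$ are conditionally i.i.d. By (2) and (10), period $t$ therefore has expected regret at most $C\,\mathbb Ev_t$.

*Step 1: variance reduction.* Given the history, $m_t$ is independent of $\theta$. Given also $m_t$, the estimator
$$\mu_t+\Gamma_tm_t\,\frac{D_t-\langle m_t,\mu_t\rangle}{\sigma^2+m_t^\top\Gamma_tm_t}$$
has mean squared error $v_t-\|\Gamma_tm_t\|^2/(\sigma^2+m_t^\top\Gamma_tm_t)$. The posterior mean does at least as well.

Let $u=(u_1;u_2)$ be a unit top eigenvector of $\Gamma_t$, with eigenvalue $\ell\ge v_t/(2d)$. Let $g_t=\mathrm{dist}(u,\mathbb RJ\theta)$. We have $\|\Gamma_tm_t\|\ge\ell|\langle u,m_t\rangle|$. Since the draw has the same conditional law as $\theta$, (9) gives
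$$\mathbb E_tv_{t+1}\le v_t-cv_t^2\,\mathbb E_tg_t^2.\tag{11}$$

*Step 2: two lower bounds on $g_t$.* Write $J\theta=au+e$ with $e\perp u$. Then $|a|\le C$ and $\|e\|=\|J\theta\|g_t\le Cg_t$. Assumption 2 gives $\ell\|Wu\|^2\le\operatorname{tr}(W\Gamma_tW^\top)\le\tau^2$. Since $\delta(\theta)\le|a|\|Wu\|+\|e\|$, we obtain
$$v_t\,\delta(\theta)^2\le C_1(\tau^2+v_tg_t^2).\tag{12}$$

We next show that $\mathbb E_tg_t^2\ge cv_t$. Both blocks of $J\theta$ are bounded below in norm, so $(\|u_1\|\wedge\|u_2\|)+g_t\ge c'$ for a constant $c'>0$. If $\|u_1\|\wedge\|u_2\|<c'/2$, then $g_t\ge c'/2$, and the claim follows from $v_t\le C$. Otherwise, put
$$y=\big(\|u_2\|^2u_1;\,-2\|u_1\|^2u_2\big).$$
Then $\|y\|\le2$, $\langle y,J^{-1}u\rangle=0$ and $|\langle y,u\rangle|=\|u_1\|^2\|u_2\|^2\ge c$. Thus $\langle y,\theta\rangle=\langle y,J^{-1}e\rangle$, and
$$c\ell\le y^\top\Gamma_ty\le\mathbb E_t\langle y,\theta\rangle^2\le C\,\mathbb E_tg_t^2.$$
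This proves the claim. Combining it with (11),
$$\mathbb Ev_{t+1}\le\mathbb Ev_t-c_1\mathbb E\big[v_t^2(v_t+g_t^2)\big].\tag{13}$$

*Step 3: solving the recursion.* Choose $K\ge C_1$ with $c_1(K^2\wedge (K/C_1))\ge2$. Suppose that $v_t\ge K\phi_t(\theta)$. Then either $v_t^2\ge K^2/t$ or $v_t\delta(\theta)^2\ge K(\tau^2+1/t)$. In the second case, (12) gives $v_tg_t^2\ge K/(C_1t)$. In both cases $c_1v_t(v_t+g_t^2)\ge2/t$. Hence, whatever the value of $v_t$,
$$c_1v_t^2(v_t+g_t^2)\ge\frac2{t+1}\big(v_t-K\phi_t(\theta)\big).$$
Substituting into (13) and multiplying by $t(t+1)$ gives
$$t(t+1)\,\mathbb Ev_{t+1}\le(t-1)t\,\mathbb Ev_t+2Kt\,\mathbb E\phi_t.$$
Since $t\phi_t$ is nondecreasing, summation yields $\mathbb Ev_{t+1}\le2K\,\mathbb E\phi_t$. Also $v_1\le C\,\mathbb E\phi_1$. Summing over periods and products proves the theorem. ∎

The initialization of Bastani et al. (2022) alternates the two extreme prices until the Gram matrix has smallest eigenvalue at least a fixed constant. Regularity implies $\mathbb E[xx^\top]\succ0$, so a block of fixed length completes it with positive probability. Its expected length is therefore $O(1)$. The proof above applies unchanged with $t$ counted from its end.

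**Proof of Proposition 1.** If $\tau>T^{-1/4}$, then $cT^{-1/2}\le\phi_t\le t^{-1/2}$ for $t\le T$, which gives the first claim. Assume now that $\tau\le T^{-1/4}$, so $h_t\le\sqrt2$.

If $Z$ is nonempty, its codimension in $L$ is the rank of $WJ$ on $L_0$. This rank equals $\dim(L_0+JL_0)-\dim L_0$. The maps $2I-J$ and $J-I$ are the projections onto the two blocks. Hence $L_0+JL_0$ is the product of the two block projections of $L_0$. Since $L_0$ is the range of $\Sigma$, the codimension is the number $\kappa$ in (4).

For finite $\kappa$, the density bounds and the inner point in $Z$ give $\Pr(\delta(\vartheta)\le r)\asymp r^\kappa$ for $0<r\le2$. For $\kappa=\infty$, we have $\delta(\vartheta)\asymp1$. Consider
$$f(h):=\mathbb E\Big(1\wedge\frac h{\delta(\vartheta)}\Big)^2=\int_h^\infty2h^2r^{-3}\Pr(\delta(\vartheta)\le r)\,dr.$$
For $0<h\le\sqrt2$, it has order $1$, $h$, $h^2\log(2/h)$ and $h^2$ in the four rows of the table.

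Next, $|\delta(\theta)-\delta(\vartheta)|\le2\tau\le2h_t$, so $\mathbb E\phi_t(\theta)\asymp t^{-1/2}f(h_t)$. The function $f$ is nondecreasing and satisfies $f(2h)\le4f(h)$. Thus $f(h_t)\asymp f(t^{-1/4})+f(\tau t^{1/4})$, where the last term is omitted if $\tau=0$. Summing over $t$ gives the table. ∎

**Proof of Proposition 2.** Expected revenue is $p\bar D+\beta p(p-\bar p)$. For $\beta<0$, its maximizer $p^*(\beta)$ is $\bar p/2-\bar D/(2\beta)$, clipped to the price range. For $\beta\ge0$, it is $p_{\max}$. Thus $p^*$ is nondecreasing and Lipschitz. It equals $\bar p$ at $\beta^\circ=-\bar D/\bar p$, where its derivative is positive. Hence $|p^*(\beta)-\bar p|\ge cg$, where $g=1\wedge|\beta-\beta^\circ|$.

Put $p=p^*(\beta)$ and $p'=p^*(\beta')$. Since $p'$ is optimal for $\beta'$, the loss from charging it under $\beta$ is at most
$$(\beta-\beta')\big[p(p-\bar p)-p'(p'-\bar p)\big]\le C(\beta-\beta')^2.$$
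The posterior of $\beta$ is Gaussian. Its variance $v_t\le v_1$ satisfies
$$v_{t+1}=v_t-\frac{v_t^2(p_t-\bar p)^2}{\sigma^2+v_t(p_t-\bar p)^2}.$$
Gaussianity gives $\mathbb E_tg^2\ge cv_t$, so (13) holds with $g_t=g$. Step 3, with $\tau=0$ and $g$ in place of $\delta$, gives
$$\mathbb Ev_{t+1}\le C\,\mathbb E\big[t^{-1/2}\wedge(tg^2)^{-1}\big]\le Ct^{-3/4}.$$
This proves the upper bound.

The proof of Theorem 3(a) uses only that losses are nonnegative and that the prior density is bounded below near one regular point. It applies at the blind product $(2\bar D;\beta^\circ)$, with $\kappa=1$, and gives the lower bound. ∎

### B. Estimating the Shared Relations

**Lemma 4.** *Condition on $\theta,\bar\theta\in\mathcal K$ and consider a complete phase of length $n$.*

*(a) If the phase is greedy, then $\theta=\hat\theta+s_*J\bar\theta+\eta$ for a scalar $s_*$ and a vector $\eta$ with $\mathbb E\|\eta\|^4\le Cn^{-2}$.*

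*(b) If the phase is perturbed, then for every unit vector $y$, the variable $\langle y,\hat\theta-\theta\rangle$ is centered and subgaussian with parameter $C(n^{-1/2}+n^{-1/4}|\langle y,J\bar\theta\rangle|)$.*

**Proof.** The summands in (5) are i.i.d., and $\mathbb E\hat\theta=\bar\theta+\Lambda_\gamma^+\Lambda_\gamma(\theta-\bar\theta)$. Each residual $D_t-\langle m_t,\bar\theta\rangle$ is at most $C+|\varepsilon_t|$ in absolute value.

For (a), $\Lambda_0^+\Lambda_0$ is the projection onto $(J\bar\theta)^\perp$, and $\|\Lambda_0^+\|\le C$ by (9). Take $\eta=\mathbb E\hat\theta-\hat\theta$.

For (b), write any $u=(u_1;u_2)$ as $u_\perp+sJ\bar\theta$ with $u_\perp\perp J\bar\theta$. We have
$$\|u\|_{\Lambda_\gamma}^2=u^\top\Lambda(\bar\theta)u+\gamma^2\,\mathbb E\langle u_2,x\rangle^2.$$
Since $|\langle\bar\beta,x\rangle|\ge c$, we also have $s^2\le C(\mathbb E\langle u_2,x\rangle^2+\|u_\perp\|^2)$. With (9) and $\gamma\le1$, this gives $\|u_\perp\|+\gamma|s|\le C\|u\|_{\Lambda_\gamma}$. So $\Lambda_\gamma$ is invertible, and by duality every vector $y$ satisfies
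$$\|y\|_{\Lambda_\gamma^{-1}}\le C\big(\|y\|+|\langle y,J\bar\theta\rangle|/\gamma\big).$$
By (1), $|\langle m_t,J\bar\theta\rangle|\le C\gamma$, so $\|m_t\|_{\Lambda_\gamma^{-1}}\le C$. For unit $y$ it follows that $|y^\top\Lambda_\gamma^{-1}m_t|\le C(1+|\langle y,J\bar\theta\rangle|/\gamma)$. Averaging $n$ independent subgaussian terms proves (b). ∎

The map $\Pi$ at most doubles the distance to $\theta$. By Lemma 4(b), (2) and (10), phase $n$ of an exploration epoch costs at most $C\sqrt n$, and the whole epoch costs at most $C\sqrt T$. Its last complete phase has length greater than $T/4$. Hence
$$\Delta_j:=T^{1/4}\|\bar\theta_j-\theta_j\|\quad\text{satisfies}\quad\mathbb E[e^{a\Delta_j}\mid\theta_j]\le C(a)\text{ for all }a>0.\tag{14}$$

**Proof of Lemma 1.** Let $\hat\Sigma$ be the sample covariance of a batch, normalized by $N_0$. Boundedness and (14) give $\mathbb E\|\hat\Sigma-\Sigma_*\|\le C(N_0^{-1/2}+T^{-1/4})$. By the inequalities of Weyl and Markov, suitable $N_0$ and $T_0$ make each batch succeed with probability at least $1/2$. The accepted batch has the law of one batch conditioned on success. Therefore $\zeta=C_2(1+\max_j\Delta_j)$, with the maximum over that batch and $C_2$ a large constant, has the stated exponential moments.

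Put $r=\max_j\|W\bar\theta_j-b\|$, so that $r\le T^{-1/4}(1+\max_j\Delta_j)$. Then $\|W\hat\mu-b\|\le r$ and $\operatorname{tr}(W\hat\Sigma W^\top)\le r^2$. Let $P=I-W^\top W$ and $P_0=I-W_0^\top W_0$. Acceptance implies $\hat\Sigma\succeq(\underline\lambda/2)P_0$, so
$$\|W_0P\|_F^2=k-\|W_0W^\top\|_F^2=\|WP_0\|_F^2\le2r^2/\underline\lambda.$$
Consequently $\delta(\theta)\le\delta_0(\theta)+\|WP_0J\theta\|\le\delta_0(\theta)+Cr$. Moreover,
$$F_0(\theta)=W_0W^\top(W\theta-b)+\big[W_0W^\top(b-W\hat\mu)+W_0P(\theta-\hat\mu)\big].$$
The first term has norm at most $\tau$. The bracket is affine in $\theta$, and equals $Bz(\theta)$ for a matrix with $\|B\|\le Cr$. Taking $C_2$ large completes the proof. ∎

Lemma 1 and the comparison inequality of Lemma 6 (Appendix E) give, for $n\le T$,
$$\Big(1\wedge\frac{h_n}{\delta_0(\theta)}\Big)^2\le C\zeta^2\sqrt n\,\phi_n(\theta).\tag{15}$$

**Proof of Lemma 2.** All expectations are conditional on Stage 1. Write $h=h_T$. Set $\theta_{M+1}=\theta$, and let $\bar\theta_{M+1}$ be the reference that an imagined exploration epoch would record for this product. The pairs $(\theta_j,\bar\theta_j)$, $j\le M+1$, are i.i.d. Let $\mathcal G$ be the $\sigma$-field they generate. Extend the notation $\omega_j,\bar z_j,\Delta_j$ to $j=M+1$.

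*Step 1: the weights.* Put $w(\theta)=(1\wedge (h/\delta_0(\theta)))^2$, $\bar w=\mathbb Ew(\theta)$ and $w_j=w(\bar\theta_j)=h^2\omega_j$. Since $h\ge T^{-1/4}$, Lemma 6 shows that $w_j$ and $w(\theta_j)$ are within a factor $16(1+\Delta_j)^2$ of each other. By (14) and Jensen's inequality,
$$\mathbb E[w_j(1+\Delta_j)^4]\le C\bar w\le C'\,\mathbb Ew_j.\tag{16}$$
Let $S=1+\sum_{j\le M}w_j(1+\Delta_j)^4$, so that $S\ge\lambda$. The variable $\lambda-w_j$ is independent of pair $j$ and is at least $\lambda/2$. Thus (16) gives
$$\mathbb E\frac S\lambda\le1+C\sum_{j\le M}\mathbb E\frac{w_j}{\lambda-w_j}\le1+2C.\tag{17}$$

*Step 2: the regression error.* Write $F_0(\hat\theta_j)=B\bar z_j+b_j+\eta_j$, where
$$b_j=F_0(\theta_j)-B\bar z_j,\qquad\eta_j=W_0(\hat\theta_j-\theta_j).$$
By Lemma 1,
$$\|b_j\|\le\tau+\zeta T^{-1/2}\Delta_j\le\zeta T^{-1/4}h(1+\Delta_j).$$
Given $\mathcal G$, the vectors $\eta_j$ are independent and centered. By Lemma 4(b), each coordinate of $\sqrt{\omega_j}\eta_j$ is subgaussian with parameter $CT^{-1/4}$.

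Let $a_j=\sqrt{\omega_j}G^{-1/2}\bar z_j$, so that $\sum_{j\le M}a_ja_j^\top\preceq I$. From (6),
$$(\hat B-B)G^{1/2}=-\lambda BG^{-1/2}+\sum_{j\le M}\sqrt{\omega_j}\,b_ja_j^\top+\sum_{j\le M}\sqrt{\omega_j}\,\eta_ja_j^\top.$$
The first term has norm at most $\zeta T^{-1/4}\sqrt\lambda$. By Cauchy–Schwarz, the second has norm at most
$$\Big(\sum_{j\le M}\omega_j\|b_j\|^2\Big)^{1/2}\le\zeta T^{-1/4}(\lambda S)^{1/4}.$$
Given $\mathcal G$, each entry of the third is subgaussian with parameter $CT^{-1/4}$. Hence
$$\mathbb E[(1+\xi)^4\mid\mathcal G]\le C\zeta^4S/\lambda.\tag{18}$$
With (17), this proves the first claim.

*Step 3: a new product.* Since $G\succeq\lambda I$, each $H_n$ is $1$-Lipschitz. The function $\delta_0$ is $2$-Lipschitz. Lemma 6 therefore gives $q_T(\theta)\le4(1+\Delta_{M+1})q_T(\bar\theta_{M+1})$. Given $\theta$ and Stage 2, we have $\Delta_{M+1}\le C$ with probability at least $1/2$. Combining this with (18),
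$$\mathbb E[(1+\xi)^4q_T(\theta)^2]\le C\zeta^4\,\mathbb E\Big[\frac S\lambda\,q_T(\bar\theta_{M+1})^2\Big].\tag{19}$$
Put $Y=\omega_{M+1}\|\bar z_{M+1}\|_{G^{-1}}^2$. Since $H_T\ge h$ and $\lambda\ge1$,
$$q_T(\bar\theta_{M+1})^2\le1\wedge\big(\omega_{M+1}H_T(\bar\theta_{M+1})^2\big)\le2w_{M+1}+2\lambda(1\wedge Y).$$
By independence, (16) and (17), we have $\mathbb E[(S/\lambda)w_{M+1}]\le C\bar w$.

For the remaining term, define
$$G_+=I+\sum_{j\le M+1}\omega_j\bar z_j\bar z_j^\top,\qquad l_j=\omega_j\|\bar z_j\|^2_{G_+^{-1}},\qquad S_+=1+\sum_{j\le M+1}w_j(1+\Delta_j)^4.$$
The Sherman–Morrison formula and $\lambda\ge1$ give $l_{M+1}\ge Y/(1+Y)\ge(1\wedge Y)/2$. Also, $\sum_jl_j\le2d+1$, and $S_+$ is symmetric in the $M+1$ pairs. By exchangeability and (16),
$$\mathbb E[S(1\wedge Y)]\le2\,\mathbb E[S_+l_{M+1}]\le\frac{2(2d+1)}{M+1}\,\mathbb ES_+\le C\Big(\frac1M+\bar w\Big).$$
Finally, (15) gives $\bar w\le C\zeta^2\sqrt T\,\mathbb E\phi_T\le C\zeta^2\rho_T/\sqrt T$. Substituting into (19) proves the second claim. ∎

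### C. `Meta-LR` Regret Analysis

**Proof of Lemma 3.** Condition on Stages 1 and 2 and on $\theta$. Let $\bar\theta^{(n)}$ be the reference in the phase of length $n$, and put $X_n=n^{1/4}\|\bar\theta^{(n)}-\theta\|$. We claim that every complete phase satisfies
$$\mathbb E[X_{2n}^4\mid\bar\theta^{(n)}]^{1/4}\le Cq_n(\bar\theta^{(n)})\big[1+\xi+\zeta(n/T)^{1/4}X_n\big].\tag{20}$$
In a perturbed phase, $q_n(\bar\theta^{(n)})=1$, and (20) follows from Lemma 4(b).

In a greedy phase, abbreviate $\bar\theta=\bar\theta^{(n)}$ and take $s_*,\eta$ from Lemma 4(a). The residual in (8) is affine in $s$, with slope of norm $\delta_0(\bar\theta)$. At $s=s_*$ it equals
$$-W_0\eta+\big(F_0(\theta)-Bz(\theta)\big)+B\big(z(\theta)-z(\bar\theta)\big)+(B-\hat B)z(\bar\theta).$$
By Lemma 1 and the definitions of $\xi$ and $H_n$,
$$\delta_0(\bar\theta)\,|\hat s-s_*|\le\|\eta\|+\tau+\zeta(n/T)^{1/4}n^{-1/2}X_n+\xi n^{-1/4}H_n(\bar\theta).$$
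The new reference has error at most $C(\|\eta\|+|\hat s-s_*|)$. Since $\tau\vee n^{-1/2}\le n^{-1/4}H_n(\bar\theta)$ and $\delta_0(\bar\theta)\le C$, this proves (20).

First use (20) with $q_n\le1$. Unroll it with Minkowski's inequality, starting from $X_1\le C$. Since phase lengths halve at each step backward,
$$(\mathbb EX_n^4)^{1/4}\le C(1+\xi)\sum_{j\ge0}(C\zeta)^j\,2^{-j(j-1)/8}\le C(1+\xi)e^{C\zeta}.$$
The last inequality uses $2^{-j(j-1)/8}\le C/j!$.

Next, $H_n\ge n^{-1/4}$ and Lemma 6 give $q_n(\bar\theta^{(n)})\le4(1+X_n)q_n(\theta)$. Insert this into (20) and apply the fourth-moment bound. We find that both $\mathbb EX_{2n}^2$ and $\mathbb Eq_n(\bar\theta^{(n)})^2$ are at most $Ce^{C\zeta}(1+\xi)^4q_n(\theta)^2$. The second of these expectations bounds the probability that phase $n$ is perturbed, and its bound also holds for an incomplete last phase.

Given its reference, phase $n$ has expected regret at most $C\sqrt n\,(X_n^2+\mathbf 1\{\text{perturbed}\})$. The product's regret is therefore at most
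$$C+Ce^{C\zeta}(1+\xi)^4\sum_n\sqrt n\,q_n(\theta)^2,$$
where $n$ ranges over powers of two up to $T$. Since $H_n\le h_n+H_T$, inequality (15) gives
$$\sqrt n\,q_n(\theta)^2\le C\zeta^2n\phi_n(\theta)+2\sqrt n\,q_T(\theta)^2.$$
The lemma follows from $\sum_nn\phi_n\le2\sum_{t\le T}\phi_t$, $\sum_n\sqrt n\le C\sqrt T$ and $\phi_1\ge c$. ∎

**Proof of Theorem 2.** If $k=0$, $\tau>T^{-1/4}$ or $T<T_0$, then $\rho_T\ge c\sqrt T$, and the $N$ exploration epochs cost at most $CN\sqrt T$.

Otherwise, extend the sequence of products so that Stages 1 and 2 finish and $N$ Stage 3 products follow. This can only increase regret. Whether a batch is run depends only on earlier batches, so Lemma 1 bounds the expected cost of Stage 1 by $C\sqrt T$. Stage 2 costs at most $CM\sqrt T$.

A Stage 3 parameter is independent of both stages. By Lemmas 2 and 3 and the exponential moments of $\zeta$, each Stage 3 product costs at most $C(\rho_T+\sqrt T/M)$. The total is at most
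$$C\big(M\sqrt T+N\rho_T+N\sqrt T/M\big)\le C\big(\sqrt{NT}+N\rho_T\big).\qquad∎$$

### D. Lower Bound Analysis

Fix a policy. For $\boldsymbol\theta\in\mathcal K^N$, let $r_{i,t}(\boldsymbol\theta)$ be its expected regret in period $(i,t)$ when the parameters are $\boldsymbol\theta$. Let $R(\boldsymbol\theta)=\sum_{i,t}r_{i,t}(\boldsymbol\theta)$.

**Lemma 5.** *For $\boldsymbol\theta,\boldsymbol\theta'\in\mathcal K^N$,*
$$r_{i,t}(\boldsymbol\theta)+r_{i,t}(\boldsymbol\theta')\ge c\,\mathrm{dist}(\theta_i',\mathbb R\theta_i)^2\exp\Big(-\frac1{2\sigma^2}\,\mathbb E_{\boldsymbol\theta}\sum\langle m_{j,t'},\theta_j'-\theta_j\rangle^2\Big),$$
*where the sum is over the periods $(j,t')$ preceding $(i,t)$.*

**Proof.** Let $Q,Q'$ be the two laws of the preceding history, including the policy's random seed. By the chain rule, the exponent equals $-\mathrm{KL}(Q\|Q')$. For a fixed history, the next price is the same function of the fresh features under both laws. By (2) and (10), the two conditional regrets sum to at least $c\,\mathrm{dist}(\theta_i',\mathbb R\theta_i)^2$. Integrate against $Q\wedge Q'$ and apply Lemma 7. ∎

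**Proof of Theorem 3(b).** Choose $s_0\le1/2$ small enough that $\nu'$ satisfies Assumption 1. For $\boldsymbol\theta$ in the support of $\nu^N$, put $\theta_i'=(I+sJ)\theta_i$. Then $\mathrm{dist}(\theta_i',\mathbb R\theta_i)\ge cs$. By (2), the divergence in Lemma 5 is at most $Cs^2R(\boldsymbol\theta)$. Summing over periods,
$$R(\boldsymbol\theta)+R(\boldsymbol\theta')\ge cNTs^2\exp\big(-Cs^2R(\boldsymbol\theta)\big).$$
Either $R(\boldsymbol\theta)\ge\sqrt{NT}$, or the right side is at least $c\sqrt{NT}$. Averaging over $\boldsymbol\theta$ proves (b). ∎

**Proof of Theorem 3(a).** Under a fixed prior, earlier epochs are independent of the current parameter and act only as a random seed. It therefore suffices to take $N=1$.

*Step 1: a local direction.* Let $\theta^\circ$ be an inner point, chosen in $Z$ if $\kappa<\infty$. If $\kappa<\infty$, put $u(\theta)=(I-W^\top W)J\theta$. If $\kappa=\infty$, let $u(\theta)$ be a fixed vector in $L_0\setminus\mathbb R\theta^\circ$. Such a vector exists because $L$ is not contained in a line through the origin. In both cases, on a neighborhood of $\theta^\circ$ inside $\mathcal K$,
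$$u(\theta)\in L_0,\qquad\|u(\theta)-J\theta\|\le C\delta(\theta),\qquad\mathrm{dist}(u(\theta),\mathbb R\theta)\ge c.\tag{21}$$
Define the cylinders
$$\mathcal B_a=\{\theta^\circ+v+W^\top y:\ v\in L_0,\ \|v\|\le a,\ \|y\|\le a\tau\}.$$
Let $\mu$ be Lebesgue measure on $\mathbb R^{2d}$ if $\tau>0$, and on $L$ if $\tau=0$, normalized so that $\mu(\mathcal B_a)=1$. For a small constant $a$, (21) holds on $\mathcal B_{2a}$, and $\nu\ge c\mu$ there.

*Step 2: a shift for each period.* Let $u_t=u$ if $\tau^2\le1/t$, and let $u_t(\theta)=J\theta$ otherwise. For a small constant $s_1$, let $s_t(\theta)$ be the largest integer power of two not exceeding $s_1\sqrt{\phi_t(\theta)}$. Put
$$\Psi_t(\theta)=\theta+s_t(\theta)u_t(\theta).$$
The displacement has norm at most $Cs_1t^{-1/4}$. Its component normal to $L_0$ is zero in the first case. In the second case that component has norm $s_t(\theta)\delta(\theta)\le\sqrt2s_1\tau$. Thus $\Psi_t$ maps $\mathcal B_a$ into $\mathcal B_{2a}$.

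The shift changes $\delta$ by at most $h_t/2$, and so changes $\sqrt{\phi_t}$ by a factor of at most two. Given the image $\Psi_t(\theta)$, there are therefore at most three possible values of $s_t(\theta)$. For each fixed value, the shift is an affine bijection of the space carrying $\mu$, with determinant at least $1/2$. Hence
$$\int_{\mathcal B_a}r_t(\Psi_t(\theta))\,d\mu\le6\int_{\mathcal B_{2a}}r_t\,d\mu.\tag{22}$$

*Step 3: indistinguishability.* In the first case, (21) gives $t\phi_t\|u_t-J\theta\|^2\le C(t\tau^2+1)\le 2C$. In the second case, the left side is zero. By (2), the divergence before period $t$ between $\theta$ and $\Psi_t(\theta)$ is thus at most $C(1+\phi_t(\theta)R(\theta))$. Lemma 5 gives
$$r_t(\theta)+r_t(\Psi_t(\theta))\ge c\,\phi_t(\theta)\exp\big(-C\phi_t(\theta)R(\theta)\big).\tag{23}$$

Let $\Phi(\theta)=\sum_{t\le T}\phi_t(\theta)$. Since $\phi_t\le t^{-1/2}$, the periods with $\phi_t\Phi>4$ satisfy $t<\Phi^2/16$. They contribute at most $\Phi/2$ to $\Phi$. If $R(\theta)\le\Phi(\theta)$, summing (23) over the other periods yields
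$$R(\theta)+\sum_{t\le T}r_t(\Psi_t(\theta))\ge c\,\Phi(\theta).$$
The same inequality is immediate if $R(\theta)>\Phi(\theta)$. Integrating over $\mathcal B_a$ and using (22) and $\nu\ge c\mu$, we obtain
$$\mathbb E_\nu R(\theta)\ge c\int_{\mathcal B_a}\Phi\,d\mu.$$
The calculation in the proof of Proposition 1 used only $\|g\|\le1$ about the thickening. It therefore applies to $\mu$ on $\mathcal B_a$, with the same index $\kappa$, and shows that the last integral has order $\rho_T$. For $T=1$, both quantities have order one. ∎

### E. Auxiliary Results

**Lemma 6.** *Let $H\ge h>0$ and $e,\delta,\delta'\ge0$. If $0<H'\le H+e$ and $\delta'\ge\delta-2e$, then*
$$1\wedge\frac{H'}{\delta'}\le4\Big(1+\frac eh\Big)\Big(1\wedge\frac H\delta\Big).$$

**Proof.** If $\delta\le H\vee4e$, the right side is at least one. Otherwise $\delta'\ge\delta/2$ and $H'\le(1+e/h)H$. ∎

**Lemma 7 (Bretagnolle–Huber; Tsybakov 2009, Lemma 2.6).** *For probability measures $Q$ and $Q'$, the measure $Q\wedge Q'$ has mass at least $\frac12\exp(-\mathrm{KL}(Q\|Q'))$.*

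**Lemma 8.** *Suppose that $\langle\beta,x\rangle<0$ on $\mathcal X$, that $\alpha$ and $\beta$ are linearly independent, and that no nonzero quadratic form vanishes on $\mathcal X$. Then $\ker\Lambda(\theta)=\mathbb RJ\theta$.*

**Proof.** By (1), $J\theta$ lies in the kernel. If $(u_1;u_2)$ lies in the kernel, then
$$2\langle u_1,x\rangle\langle\beta,x\rangle=\langle u_2,x\rangle\langle\alpha,x\rangle$$
on $\mathcal X$, and hence as polynomials. The linear form $\langle\alpha,x\rangle$ is prime and does not divide $\langle\beta,x\rangle$. Thus $u_1=s\alpha$ for some scalar $s$, and then $u_2=2s\beta$. ∎
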